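# Two Randomly Perturbed Behaviors Identify a Representable Optimal Q-Function in Distributed Gradient Based Q-Learning

Claude

*Autonomous unpublished manuscript*

*Abstract*— **In distributed Greedy-GQ, $N$ agents minimize a weighted sum of local projected Bellman errors. For one agent, this criterion can vanish far from the optimal action-value function $Q^*$, even when the features represent $Q^*$ exactly. We prove that independent random perturbations of the behaviors remove this defect with as few as two agents. For a finite Markov decision process (MDP) with $m$ state-action pairs and $p$ linear features, the following holds with high probability. The error of every parameter vector is at most $K$ times the sum of its largest local projected residual and the approximation error of $Q^*$. Here $K=m^{O(1+\log p/\log N)}$ if the horizon and the exploration constants are polynomial in $m$. When full-support restart distributions are perturbed, the result covers all MDPs, all features and all $N\ge2$, and the exponent is optimal up to a constant factor. When stationary policies are perturbed, it requires full coverage, separate features and a unichain transition matrix for each action, and $N\ge3$ if there are only two actions. It follows that the mean ordinary differential equation (ODE) of the algorithm approaches $Q^*$ from every initial condition, up to a multiple of the approximation error of the policies it encounters. A qualitative identification theorem is also proved for smooth neural networks with an output bias.**

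## I. Introduction

Reinforcement learning in large MDPs usually combines *Q-learning* [2] with *function approximation*. The Bellman equation is then replaced by its projection onto the features, weighted by the distribution of the data. Gradient methods such as Greedy-GQ [3] minimize the resulting *projected Bellman error* from off-policy data.

A small projected error need not imply a good approximation. In policy evaluation, the projected equation may fail to determine the value function [4], [5]. Its solution may be arbitrarily inaccurate [6], and errors may grow geometrically along a chain of backups [7]. In control, Mehta and Meyn [8] show that it can have two solutions although $Q^*$ is representable. Known guarantees require a behavior close to the target policy [9], approximate closure of the function class under the Bellman operator [10], or reweighting of the data toward the target occupancy [11]. Xie and Jiang [12] avoid closure by comparing all pairs of candidate functions, under a concentrability condition on the transitions.

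This paper concerns the *multi-agent* problem. Macua et al. [13] combine several behavior policies for policy evaluation and obtain the solution of an averaged problem. Stanković, Beko and Stanković [1] introduce a distributed Greedy-GQ algorithm in which consensus acts on the main parameters, while the auxiliary parameters remain local. Their analysis concerns convergence to stationary points. They also observe that a network relaxes the single-agent nonsingularity condition [1, Remark 5]. How the limit relates to $Q^*$ is left open.

We show that the criterion of [1] has a property that its single-agent version lacks. Since the projections remain local, the network imposes $Np$ equations on $p$ unknowns. For randomly perturbed behaviors, as specified in (A1)–(A3) below, we obtain the following results.

1. The criterion bounds the distance to $Q^*$ over the whole parameter space, up to the approximation error of $Q^*$ alone (Theorem 1). No closure property, and no relation between behavior and target policies, is needed.
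2. The mean ODE of the unmodified algorithm satisfies a global exponential error bound, whose floor is set by the approximation errors of the greedy policies encountered (Theorem 2).
3. In the restart model, the worst-case constant in Theorem 1 has exponent of order $1+\log p/\log N$, and no finite constant exists for $N=1$ (Theorem 4 and Example 1).
4. For smooth neural networks with an output bias and almost every pair of sampling distributions, a common fixed point of Q-learning is exactly optimal (Theorem 3).

The constant in Theorem 1 depends on the number of state-action pairs, unlike the bounds of [12]. Theorem 4 shows that this is unavoidable for the criterion in question. Our results concern the criterion and its mean ODE, and we give no finite-sample analysis.

Using surplus moment equations is a classical idea [14], as is identification from generic experiments [15]. Our perturbation model follows smoothed analysis [16]. Balancing covering numbers against small-ball probabilities is a method from random matrix theory [17]. Counting equations is not sufficient here, however. If a residual is supported on pairs whose features span only $k$ dimensions, each agent supplies only $k$ effective equations. The new step is a *maximum principle*, which shows that such residuals arise only from a $k$-dimensional set of parameters.

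Section II states the problem. Section III develops the probabilistic and geometric properties of the network equations. Section IV contains the main theorems, and Section V the lower bounds.

## II. Problem Formulation. Definition of the Algorithm

Let $N$ agents observe copies of a finite MDP with states $\mathcal S$, actions $\mathcal A$, transition probabilities $P(s'|s,a)$, mean rewards $r(s,a)$ and discount factor $\gamma\in[0,1)$. Put $m=|\mathcal S||\mathcal A|$ and $H=1/(1-\gamma)$. Functions of $(s,a)$ are vectors in $\mathbb R^m$. The entrywise product is denoted by $\circ$, and $\|\cdot\|$ is the Euclidean or spectral norm.

The optimal Q-function $Q^*$ is the fixed point of
$$(TQ)(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)\max_{a'}Q(s',a').$$
Replacing the maximum by the mean under a policy $\pi$ gives the operator $T^\pi$, with fixed point $Q^\pi$.

Let $Q_\theta=\Phi\theta$, where $\Phi\in\mathbb R^{m\times p}$ has rank $p$ and rows $\phi(s,a)^T$. Define the *Bellman residual* and the *approximation errors* by
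$$\delta_\theta=TQ_\theta-Q_\theta,\qquad \varepsilon^*=\min_\theta\|Q_\theta-Q^*\|_\infty,\qquad \varepsilon(\pi)=\min_\theta\|Q_\theta-Q^\pi\|_\infty .$$

Agent $i$ has a positive steady-state distribution $\mu_i$ on state-action pairs. With $C_i=\Phi^T\operatorname{diag}(\mu_i)\Phi$, set
$$|f|_i=\|C_i^{-1/2}\Phi^T(\mu_i\circ f)\| .$$
This is the $L_2(\mu_i)$ norm of the orthogonal projection of $f$ onto the feature space. It depends on $\Phi$ only through its range, and $|f|_i\le\|f\|_\infty$. The *network criterion* of [1] is
$$J(\theta)=\sum_{i=1}^Nq_i|\delta_\theta|_i^2,\qquad \sum_iq_i=1,\quad q=\min_iq_i>0. \tag{1}$$

The algorithm of [1] consists of local updates and a consensus step:
$$\begin{aligned}
\theta_i'&=\theta_i+\alpha q_i\,[\hat\delta_i\phi_i-\gamma\hat\phi_i\phi_i^Tw_i],\\
w_i&\leftarrow w_i+\beta\,[\hat\delta_i-\phi_i^Tw_i]\phi_i,\qquad \theta_i\leftarrow\textstyle\sum_ja_{ij}\theta_j'.
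\end{aligned}\tag{2}$$
Here $\phi_i$ is the current feature vector, $\hat\phi_i$ is the feature vector of a greedy action at the next state, and $\hat\delta_i$ is the sampled temporal difference. The matrix $[a_{ij}]$ is row-stochastic, and $\alpha\ll\beta$.

Let $J^\pi$ be (1) with $T^\pi$ in place of $T$. After rescaling time, the slow mean ODE of (2) [1, (21)] is
$$\dot\theta(t)=-\tfrac12\nabla J^{\pi(t)}(\theta(t)),\qquad \pi(t)\text{ greedy for }Q_{\theta(t)}. \tag{3}$$
A solution is an absolutely continuous curve satisfying (3) for almost all $t$. We allow $\pi(t)$ to randomize among tied actions, so Filippov solutions are included.

The MDP and the features are fixed first. The behaviors are then perturbed once, before learning begins.

**(A1)** The variables $\xi_i(s,a)$ are independent and uniform on $[1,1+\eta]$, where $0<\eta\le1$.

Let $b\ge\max\{2,m,1/\eta\}$. We assume one of the following two conditions.

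**(A2)** *Perturbed restarts.* Agent $i$ follows any fixed stationary policy. After each observed transition, it restarts with probability $\rho_i\ge1/b$ from a pair drawn proportionally to $\nu_i\circ\xi_i$. Here $\nu_i$ is a probability vector with entries at least $1/b$.

**(A2′)** *Perturbed policies.* Agent $i$ follows, without restarts, a policy proportional to $\pi_i(a|s)\xi_i(s,a)$, where $\pi_i$ is fixed. Moreover:

- $\mu_i(s,a)\ge1/b$ for all $(s,a)$ and all values of $\xi_i$;
- each feature is supported on a single action;
- for each action $a$, the chain $P_a=P(\cdot|\cdot,a)$ has a state that is reached from every state in expected time at most $b$.

Put $\chi=1$ under (A2), and $\chi=1-1/|\mathcal A|$ under (A2′).

**(A3)** $\chi N>1$.

*Remark 1:* Under (A2), any $N\ge2$ satisfies (A3). Under (A2′), we need $N\ge2$ for three or more actions and $N\ge3$ for two actions. In all these cases $\chi N\ge\max\{4/3,N/2\}$. The unperturbed behaviors may coincide. Features supported on single actions are used in the simulations of [1].

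## III. Global Model

In this section, and until the end of the proof of Theorem 1, we choose the basis so that $\Phi^T\Phi=I$. Under (A2′) we do this separately for each action. Since $C_i\preceq I$,
$$\|\Phi^T(\mu_i\circ f)\|\le|f|_i\le\|f\|_\infty . \tag{4}$$

Define $M(f)=\operatorname{diag}(f)\Phi$, and let $\sigma_1(f)\ge\dots\ge\sigma_p(f)$ be its singular values. Agent $i$ sees a residual $f$ through the vector $M(f)^T\mu_i=\Phi^T(\mu_i\circ f)$.

*1) Behavior Part:* We first bound the probability that a fixed residual is nearly invisible to an agent.

**Lemma 1:** Let $\xi$ be uniform on $[1,1+\eta]^D$. Let the components of $y(\xi)\in\mathbb R^D$ be ratios of polynomials of degree at most $d$, with a common denominator that does not vanish on the cube. Suppose that the Jacobian satisfies $\|y'(\xi)^{-1}\|\le L$ on the cube. Then, for every matrix $V$ with $k$ orthonormal columns, $V^Ty(\xi)$ has a density bounded by $(D^{3/2}dL/\eta)^k$.

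*Proof:* All $k$ singular values of $V^Ty'(\xi)$ are at least $1/L$. By the Cauchy–Binet formula, at every $\xi$ there is a set $I$ of $k$ coordinates whose minor has absolute value at least $(L\sqrt D)^{-k}$. Let $\Omega_I$ be the part of the cube on which this holds for $I$.

Fix the coordinates outside $I$. By Bézout's theorem, each value of $V^Ty$ has at most $d^k$ nondegenerate preimages $\xi_I$. The area formula therefore gives, for every Borel set $E\subset\mathbb R^k$,
$$\Pr\{\xi\in\Omega_I,\ V^Ty\in E\}\le(dL\sqrt D/\eta)^k\operatorname{vol}(E).$$
Sum over the at most $D^k$ sets $I$. ■

**Lemma 2:** Let (A1) and either (A2) or (A2′) hold, and put $\kappa=80b^7$. For every fixed $f\in\mathbb R^m$, every $t>0$ and every $i$,
$$\Pr\{\|M(f)^T\mu_i\|\le t\}\le\prod_{k:\ \sigma_k(f)>\kappa t}\Big(\frac{\kappa t}{\sigma_k(f)}\Big)^{\chi}. \tag{5}$$

*Proof:* We omit the index $i$. Dots denote directional derivatives with respect to $\xi$.

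Under (A2), let $\tilde P$ be the state-action transition matrix of the agent's policy, and put $y=(\nu^T\xi)\mu$. Stationarity gives
$$y^T\big(I-(1-\rho)\tilde P\big)=\rho\,(\nu\circ\xi)^T .$$
Thus $y$ is linear in $\xi$, and $\|\dot\xi\|_1\le2b^2\|\dot y\|_1$. Lemma 1 applies with $L=20b^3$ and bounds the density of $V^Ty$ by $(20b^7)^k$.

Take as columns of $V$ the left singular vectors of $M(f)$ with $\sigma_k(f)>\kappa t$. Since $\nu^T\xi\le2$, the event in (5) confines $V^Ty$ to a box with sides $4t/\sigma_k(f)$. This proves (5).

Under (A2′), fix an action $a_0$ and condition on $\xi(\cdot,a_0)$. Let $y=(\mu(s,a))_{a\ne a_0}$, viewed as a function of the remaining entries of $\xi$.

Consider the continuous-time chain with rates $\sum_a\pi(a|s)\xi(s,a)P(s'|s,a)$. Its invariant law is proportional to the principal cofactors of its generator. Hence $\mu(s,a)$ is proportional to $\pi(a|s)\xi(s,a)$ times the cofactor of $s$. The degree condition of Lemma 1 thus holds with $d=|\mathcal S|$.

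To bound the inverse Jacobian, let $\bar\mu$ be the state marginal of $\mu$. Stationarity gives
$$\bar\mu^T(I-P_{a_0})=\sum_{a\ne a_0}\mu(\cdot,a)^T(P_a-P_{a_0}). \tag{6}$$
For a state function $z$ with $\|z\|_\infty\le1$, let $\bar z$ be its stationary mean under $P_{a_0}$. Let $\psi(s)$ be the expected sum of $z-\bar z$, starting from $s$, before this chain reaches the state specified in (A2′). Then $(I-P_{a_0})\psi=z-\bar z$ and $\|\psi\|_\infty\le2b$.

Differentiate (6), multiply by $\psi$, and use $\sum_s\dot{\bar\mu}(s)=0$. This gives $\|\dot{\bar\mu}\|_1\le4b\|\dot y\|_1$, and hence $\|\dot\mu\|_\infty\le5b\|\dot y\|_1$. Since
$$\frac{\dot\xi(s,a)}{\xi(s,a)}=\frac{\dot\mu(s,a)}{\mu(s,a)}-\frac{\dot\mu(s,a_0)}{\mu(s,a_0)},$$
we get $\|\dot\xi\|_\infty\le20b^2\|\dot y\|_1$. Lemma 1 again applies with $L=20b^3$.

The matrix $M(f)$ is block diagonal over actions. Let $Z_a$ be the product of $\kappa t/\sigma$ over the singular values $\sigma>\kappa t$ of block $a$. The box argument, applied to the blocks $a\ne a_0$, bounds the probability in (5) by $\prod_{a\ne a_0}Z_a$. The geometric mean of these bounds over $a_0$ is $(\prod_aZ_a)^\chi$. ■

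*2) Bellman Part:* Let $U:\mathbb R^m\to\mathbb R^m$ be a $\gamma$-contraction in the maximum norm, with $U(0)=0$. Put $v(\theta)=U(\Phi\theta)-\Phi\theta$ and $B=4m^2H$.

**Lemma 3:** For all $\theta,\theta'$,
$$\big\|M\big(v(\theta)-v(\theta')\big)(\theta-\theta')\big\|\ge\frac{\|\theta-\theta'\|^2}{mH}. \tag{7}$$
Further, let $\Pi$ be an orthogonal projector on $\mathbb R^p$, and suppose that
$$\|M(v(\theta))(I-\Pi)\|\le m\tau,\quad \|M(v(\theta'))(I-\Pi)\|\le m\tau,\quad \|\Pi(\theta-\theta')\|\le\tau .$$
Then $\|\theta-\theta'\|\le B\tau$.

*Proof:* Put $\Delta=\theta-\theta'$, $e=\Phi\Delta$ and $f=v(\theta)-v(\theta')$. Contraction gives $\|f+e\|_\infty\le\gamma\|e\|_\infty$. At a pair where $|e|$ is maximal, $|f|$ is therefore at least $(1-\gamma)\|e\|_\infty$. Now (7) follows from $M(f)\Delta=f\circ e$ and $\|e\|_\infty^2\ge\|\Delta\|^2/m$.

Also, $\|M(f)\|\le\|f\|_\infty\le2\|\Delta\|$. Splitting $\Delta=\Pi\Delta+(I-\Pi)\Delta$ in (7) gives
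$$\frac{\|\Delta\|^2}{mH}\le2\tau\|\Delta\|+2m\tau\|\Delta\|,$$
which proves the second claim. ■

## IV. Convergence Analysis

Put $\Gamma=\sqrt{\chi N}$, and let $\ell$ be the least integer $\ell\ge2$ with $\Gamma^{\ell-1}\ge\ell p$. By Remark 1, $\Gamma>8/7$ and $\Gamma^2\ge N/2$. Hence, with an absolute implied constant,
$$\ell=O(1+\log p/\log N).$$
Put also $B_1=5mB$ and $B_2=3\kappa B$.

**Lemma 4:** Let (A1), either (A2) or (A2′), and (A3) hold, and fix $U$ as above. Let $\Lambda$ be so large that $x:=2B_1B_2^{8/7}\Lambda^{-1/7}\le1/2$. With probability at least $1-2x$,
$$\max_i\|\Phi^T(\mu_i\circ v(\theta))\|>\Lambda^{-\ell}\qquad\text{whenever }1\le\|\theta\|\le2 . \tag{8}$$

*Proof:* Note that $\Lambda\ge B_2>mH$. Put $\tau_l=\Lambda^{-l}$.

*Step 1: choice of a scale.* For $\theta$ with $1\le\|\theta\|\le2$, define
$$k_l=\#\{k:\sigma_k(v(\theta))>\tau_l\},\qquad \Sigma_l=k_1+\dots+k_l .$$
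Inequality (7) with $\theta'=0$ gives $\sigma_1(v(\theta))\ge1/(mH)$. Thus $1\le k_l\le p$ for all $l\ge1$. There is an index $j\in\{2,\dots,\ell\}$ with
$$\Sigma_j\le\Gamma\,\Sigma_{j-1}, \tag{9}$$
since otherwise $\Sigma_\ell>\Gamma^{\ell-1}\ge\ell p$. Take the first such $j$, and call $(k_1,\dots,k_j)$ the *profile* of $\theta$. Profiles do not depend on the perturbations.

*Step 2: covering a profile.* We claim that the vectors with a given profile can be partitioned into at most $(B_1\Lambda)^{\Sigma_l}$ cells of diameter at most $B\tau_l$, for each $l=0,\dots,j$. For $l=0$, one cell suffices because $B\ge4$.

For the induction step we use the row selection theorem of [18]. It states that every matrix $M$ has $k$ rows whose span, with projector $\Pi$, satisfies
$$\|M(I-\Pi)\|_F^2\le(k+1)\sum_{k'>k}\sigma_{k'}(M)^2 .$$
The rows of $M(v(\theta))$ are multiples of the rows of $\Phi$. Hence, for each $\theta$ with the given profile, there is a subspace spanned by $k_l$ rows of $\Phi$ whose projector satisfies $\|M(v(\theta))(I-\Pi)\|\le m\tau_l$.

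Split each cell of level $l-1$ according to this subspace, into at most $m^{k_l}$ parts. In one part, the vectors $\Pi\theta$ lie in a ball of radius $B\Lambda\tau_l$ and dimension at most $k_l$. This ball can be partitioned into at most $(5B\Lambda)^{k_l}$ sets of diameter at most $\tau_l$. Split the part accordingly.

By Lemma 3, the new cells have diameter at most $B\tau_l$. The number of cells has grown by a factor of at most $(B_1\Lambda)^{k_l}$, which proves the claim.

*Step 3: probability for one cell.* Choose a representative $\theta_0$ of a cell of level $j$. If some vector in this cell violates (8), then (4) and the bound $\|v(\theta)-v(\theta_0)\|_\infty\le2\|\theta-\theta_0\|$ give
$$\|M(v(\theta_0))^T\mu_i\|\le\tau_\ell+2B\tau_j\le3B\tau_j\qquad\text{for all }i. \tag{10}$$

For $k\le k_{j-1}$, let $c_k\ge1$ be the number of indices $l\in\{1,\dots,j-1\}$ with $\sigma_k(v(\theta_0))>\tau_l$. Then $\sum_kc_k=\Sigma_{j-1}$ and $\sigma_k(v(\theta_0))>\tau_{j-c_k}$. Consequently,
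$$\frac{3\kappa B\tau_j}{\sigma_k(v(\theta_0))}<B_2\Lambda^{-c_k}\le(B_2/\Lambda)^{c_k}\le1 .$$
By Lemma 2, independence of the agents and (9), the probability of (10) is at most
$$(B_2/\Lambda)^{\chi N\Sigma_{j-1}}\le(B_2/\Lambda)^{\Gamma\Sigma_j}\le(B_2/\Lambda)^{8\Sigma_j/7}.$$

*Step 4: summation.* There are at most $2^n$ sequences of positive integers with sum $n$. Thus (8) fails with probability at most
$$\sum_{n\ge1}2^n(B_1\Lambda)^n(B_2/\Lambda)^{8n/7}=\sum_{n\ge1}x^n\le2x .\qquad■$$

**Theorem 1:** There is an absolute constant $c_0$ with the following property. Let (A1), either (A2) or (A2′), and (A3) hold. For $\zeta\in(0,1)$, put
$$K=(bH/\zeta)^{\,c_0(1+\log p/\log N)} .$$
With probability at least $1-\zeta$,
$$\|Q_\theta-Q^*\|_\infty\le K\Big(\max_i|\delta_\theta|_i+\varepsilon^*\Big)\qquad\text{for all }\theta\in\mathbb R^p. \tag{11}$$
On this event $J$ attains its minimum, and every minimizer $\hat\theta$ satisfies
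$$\|Q_{\hat\theta}-Q^*\|_\infty\le3Kq^{-1/2}\varepsilon^* .$$
If $\varepsilon^*=0$, then with probability one, $J(\theta)=0$ if and only if $Q_\theta=Q^*$.

*Proof:* Let $\theta^*$ attain $\varepsilon^*$, so that $\|\delta_{\theta^*}\|_\infty\le2\varepsilon^*$. For a vector $g\ge0$ with a zero entry in every state, define
$$U_g(e)(s,a)=\gamma\sum_{s'}P(s'|s,a)\max_{a'}\,[e(s',a')-g(s',a')] .$$
This is a $\gamma$-contraction with $U_g(0)=0$. We take $g(s,a)=\max_{a'}Q_{\theta^*}(s,a')-Q_{\theta^*}(s,a)$.

For $\theta\ne\theta^*$, write $\theta-\theta^*=2^n\vartheta$ with $n\in\mathbb Z$ and $1\le\|\vartheta\|\le2$. Then
$$\delta_\theta-\delta_{\theta^*}=2^n\big[U_{2^{-n}g}(\Phi\vartheta)-\Phi\vartheta\big]. \tag{12}$$

We reduce these infinitely many contractions to a finite list. Put $\tau=\Lambda^{-\ell}$. Replace the entries of $2^{-n}g$ above $4$ by $4$. This leaves (12) unchanged, because $\|\Phi\vartheta\|_\infty\le2$. Then replace the entries below $\tau/2$ by zero. This changes the bracket in (12) by at most $\tau/2$ in the maximum norm.

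As $n$ runs through $\mathbb Z$, each rounded entry changes at most $5+\log_2(1/\tau)$ times. There are therefore at most $m(6+\ell\log_2\Lambda)$ distinct rounded vectors. Apply Lemma 4 to each of them. The total failure probability is at most
$$4m(6+\ell\log_2\Lambda)\,B_1B_2^{8/7}\Lambda^{-1/7}.$$
The numbers $m,\ell,B_1,B_2$ are bounded by fixed powers of $bH$. For $\Lambda=(bH/\zeta)^{c_1}$ with a sufficiently large absolute constant $c_1$, the hypothesis of Lemma 4 holds and this probability is at most $\zeta$.

Outside the failure event, (4), (8) and (12) give
$$\max_i|\delta_\theta-\delta_{\theta^*}|_i\ge2^n\frac\tau2\ge\frac\tau4\|\theta-\theta^*\|\ge\frac\tau4\|Q_\theta-Q_{\theta^*}\|_\infty .$$
Therefore
$$\|Q_\theta-Q^*\|_\infty\le\varepsilon^*+4\Lambda^\ell\Big(\max_i|\delta_\theta|_i+2\varepsilon^*\Big),$$
which implies (11) for a suitable $c_0$.

Since $\max_i|\delta_\theta|_i\le\sqrt{J(\theta)/q}$, inequality (11) makes the continuous function $J$ coercive. A minimizer satisfies $J(\hat\theta)\le J(\theta^*)\le4(\varepsilon^*)^2$, which gives the second claim. The last claim follows by letting $\zeta\to0$. ■

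*Remark 2:* For a Gibbs target policy proportional to $\exp(Q_\theta/\tau)$, the residual differs from $\delta_\theta$ by at most $\tau\log|\mathcal A|$. Hence (11) also holds for Gibbs residuals, with $\varepsilon^*+\tau\log|\mathcal A|$ in place of $\varepsilon^*$.

We now return to an arbitrary basis $\Phi$ and put $\lambda=\min_{\|\theta\|=1}\|Q_\theta\|_\infty>0$.

**Theorem 2:** Suppose that (11) holds. Let $\theta(\cdot)$ be any solution of (3), and put
$$\bar\varepsilon=\max\Big\{\varepsilon^*,\ \sup_t\varepsilon(\pi(t))\Big\},\qquad \omega=\frac{q\lambda^2}{36H^2K^2}.$$
Then $\theta(\cdot)$ is bounded, and for all $t\ge0$,
$$\|Q_{\theta(t)}-Q^*\|_\infty\le\frac K{\sqrt q}\Big(e^{-\omega t}\sqrt{J(\theta(0))}+5\bar\varepsilon\Big). \tag{13}$$

*Proof:* For almost all $t$, the functions $\theta(t)$ and $\max_aQ_{\theta(t)}(s,a)$ are differentiable. At such a time, the derivative of the maximum equals that of every maximizing entry, because their nonnegative difference attains a minimum there. Hence
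$$\frac d{dt}J(\theta(t))=-\tfrac12\|\nabla J^{\pi(t)}(\theta(t))\|^2 . \tag{14}$$
Thus $J$ does not increase, and coercivity gives boundedness.

Consider a time at which $\sqrt J>4\bar\varepsilon$. Write $\pi=\pi(t)$, and let $\theta^\pi$ attain $\varepsilon(\pi)$. Since $\pi$ is greedy,
$$\|Q_\theta-Q^\pi\|_\infty\le H\|\delta_\theta\|_\infty\le2H\|Q_\theta-Q^*\|_\infty .$$
By (11),
$$\lambda\|\theta-\theta^\pi\|\le2HK\big(\sqrt{J/q}+\bar\varepsilon\big)+\bar\varepsilon\le3HK\sqrt{J/q}.$$

The function $\sqrt{J^\pi}$ is a seminorm of an affine map, so it is convex. It equals $\sqrt J$ at $\theta$, and is at most $2\bar\varepsilon<\sqrt J/2$ at $\theta^\pi$. Therefore
$$\|\nabla\sqrt{J^\pi}(\theta)\|\ge\frac{\sqrt J}{2\|\theta-\theta^\pi\|}\ge\sqrt\omega .$$
Now (14) gives $\frac d{dt}\sqrt J\le-\omega\sqrt J$. It follows that
$$\sqrt{J(\theta(t))}\le\max\big\{4\bar\varepsilon,\ e^{-\omega t}\sqrt{J(\theta(0))}\big\}.$$
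Substitution into (11) proves (13). ■

*Remark 3:* The nonsingularity condition (A9) of [1] is not used. If every $Q^\pi$ is representable, (13) gives global exponential convergence to $Q^*$. If only $Q^*$ is representable, it gives local convergence: for small $J(\theta(0))$, (11) forces every $\pi(t)$ to be optimal.

*Remark 4:* When only $Q^*$ is representable, we do not exclude stationary points with $J>0$. The network can, however, recognize them. The fast variables in (2) have equilibria $w_i=C_i^{-1}\Phi^T(\mu_i\circ\delta_\theta)$. By Theorem 1, with probability one, these all vanish exactly when $Q_\theta=Q^*$.

The maximum principle also applies to *nonlinear approximation*, which [1] proposes for further work. Let $\theta\mapsto Q_\theta\in\mathbb R^m$ be defined on $\mathbb R^p$, with Jacobian $\Phi_\theta$. The fixed points of Q-learning under $\mu_i$ satisfy
$$\Phi_\theta^T(\mu_i\circ\delta_\theta)=0. \tag{15}$$

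**(A4)** The map $\theta\mapsto Q_\theta$ is $C^1$ and definable in an o-minimal expansion of the real field. The constant vector $\mathbf 1$ belongs to the range of $\Phi_\theta$ for every $\theta$.

Networks with logistic, hyperbolic tangent or softplus units are definable [19]. A trainable output bias gives the second condition.

**Theorem 3:** Fix a finite MDP and let (A4) hold. For Lebesgue almost every pair of distributions $(\mu_1,\mu_2)$, every $\theta$ satisfying (15) for $i=1,2$ has $Q_\theta=Q^*$. In particular, this holds with probability one under (A1) and (A2).

*Proof:* For a nonempty set $I$ of state-action pairs, let $\Theta_I$ be the definable set of parameters whose residual has support exactly $I$. By the stratification theorem for definable maps [19], $\Theta_I$ is a finite union of definable $C^1$ manifolds, each mapped submersively onto a definable $C^1$ manifold in $\mathbb R^m$. Fix one of them, with image $\mathcal Q$ of dimension $k$.

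Let $Q\ne Q'$ belong to $\mathcal Q$. As in Lemma 3, their residuals differ at every pair maximizing $|Q-Q'|$. Such a pair must lie in $I$, so
$$\|Q-Q'\|_\infty=\max_I|Q-Q'|.$$
Taking limits shows that a vector of the tangent space $\mathcal T_Q$ which vanishes on $I$ is zero. Hence multiplication by $TQ-Q$ is injective on $\mathcal T_Q$, and the space
$$(TQ-Q)\circ(\mathcal T_Q+\mathbb R\mathbf 1)$$
has dimension at least $\max\{k,1\}$.

For $\theta$ in the chosen stratum, the range of $\Phi_\theta$ contains $\mathcal T_{Q_\theta}+\mathbb R\mathbf 1$. Thus (15) forces both $\mu_1$ and $\mu_2$ to be orthogonal to the displayed space. The definable set of triples $(Q,\mu_1,\mu_2)\in\mathcal Q\times\mathbb R^{2m}$ with this property has dimension at most
$$k+2(m-\max\{k,1\})<2m .$$
Its projection onto $(\mu_1,\mu_2)$ is therefore null. This projection is invariant under separate rescaling of $\mu_1$ and $\mu_2$, so it is also null in the product of the probability simplices.

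There are finitely many sets $I$ and strata, which proves the first claim. Under (A1) and (A2), the $\mu_i$ are normalized invertible linear images of the independent vectors $\xi_i$, so they have a joint density. ■

## V. Examples and Lower Bounds

Throughout this section $\gamma\ge1/2$, and we use (A2) with $\rho_i=\eta=1$. Thus $\mu_i$ is proportional to $\nu_i\circ\xi_i$. The first example, of the kind studied in [8], shows that perturbing one behavior is not enough.

*Example 1:* There are two actions. Under either action, state $x$ leads to $y$, and $y$ leads to an absorbing state with zero feature and zero reward. Let $p=1$ and
$$\phi(x,\cdot)=1,\qquad \phi(y,1)=0,\qquad \phi(y,2)=8,\qquad r=-\phi .$$
Then $Q^*=Q_{-1}$. Let $\mu(x)$ be the total mass at $x$, and put $c=1+64\mu(y,2)/\mu(x)$. Direct calculation gives
$$\Phi^T(\mu\circ\delta_\theta)=\mu(x)\big[8\gamma\max\{\theta,0\}-c(1+\theta)\big].$$

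If $\nu(y,2)/\nu(x)=1/64$, then $c\le3$ for every perturbation. The single-agent criterion therefore always has the second zero $\theta=c/(8\gamma-c)>0$. Its greedy policy takes the wrong action at $y$. Hence no finite $K$ satisfies (11) for $N=1$.

*Remark 5:* Every mixture of these distributions also has $c\le3$. Pooling the data of any number of agents thus preserves the false solution. Theorem 1 depends on keeping the projections, and hence the variables $w_i$, local.

The next construction arranges the amplification mechanism of [7] on a tree.

**Theorem 4:** Let $N,h\ge1$ and $p=1+N+\dots+N^h$. For arbitrarily large $m$, there is an MDP with one action, $m$ states, $p$ features and $Q^*=0$ with the following property. For uniform $\nu_i$, with probability at least $1/2$, some $\theta$ satisfies
$$\|Q_\theta-Q^*\|_\infty=1,\qquad \max_i|\delta_\theta|_i\le m^{-h/16}. \tag{16}$$

*Proof:* Take an integer $G\ge(26p^{3/2})^8$ and put $\varphi=G^{-1/4}$. Consider the complete $N$-ary tree of depth $h$, which has $p$ nodes.

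The states are the nodes, an absorbing state, and a group $\mathcal G_c$ of $G$ states for each non-root node $c$. Thus $m=1+p+(p-1)G\le G^2$. States in $\mathcal G_c$ lead to $c$, and nodes lead to the absorbing state. All rewards are zero.

The feature of node $u$ equals $1$ at $u$, equals $\varphi$ on the groups of the children of $u$, and vanishes elsewhere. The features have disjoint supports.

Put $W_{ic}=\sum_{s\in\mathcal G_c}\xi_i(s)$. Up to normalization, component $u$ of $\Phi^T(\mu_i\circ\delta_\theta)$ is
$$-\xi_i(u)\theta_u+\varphi\sum_{c\text{ child of }u}W_{ic}(\gamma\theta_c-\varphi\theta_u). \tag{17}$$

For an internal node $u$, consider the $N\times N$ matrix $W=[W_{ic}]$ formed by its children. Condition on all columns except $c$, and take a unit vector orthogonal to them. Its inner product with column $c$ is a linear form in independent uniform variables, with coefficient norm $\sqrt G$.

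Hyperplane sections of the unit cube have volume at most $\sqrt2$ [20], so this form has density at most $\sqrt{2/G}$. Its absolute value is below $\sqrt G/(6p)$ with probability at most $\sqrt2/(3p)$. By a union bound, with probability at least $1/2$, every column of every such matrix has distance at least $\sqrt G/(6p)$ from the span of the other columns.

On this event, the equation $Wz=(\xi_i(u))_{i=1}^N$ has a solution, and
$$|z_c|\le2\sqrt N\cdot\frac{6p}{\sqrt G}\le12p^{3/2}\varphi^2 .$$
Set the root parameter equal to $1$, and define recursively
$$\theta_c=\gamma^{-1}(\varphi+z_c/\varphi)\,\theta_u .$$
Then (17) vanishes at every internal node, for every agent. Moreover,
$$|\theta_c|\le26p^{3/2}\varphi\,|\theta_u|\le G^{-1/8}|\theta_u| .$$

Each projected residual is therefore supported on the leaves $u$, where it equals $-\theta_u$. Its maximum norm is at most $G^{-h/8}\le m^{-h/16}$, while $\|Q_\theta\|_\infty=1$. ■

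*Remark 6:* In Theorem 4 one may take $b=m$ and $H=2$. For $N\ge2$ we have $1+\log p/\log N\le3h$. Hence the exponent in Theorem 1 is optimal under (A2), up to an absolute factor. For $N=1$ we have $h=p-1$, so the amplification is exponential in $p$ even in policy evaluation.

## VI. Conclusion

We have shown that local projections and randomly perturbed behaviors turn the projected Bellman error into a global bound on the distance to $Q^*$, up to approximation error. With perturbed restarts, two agents suffice for every finite MDP and every linear feature map, whereas one does not. The order of the exponent governing the benefit of further agents is also determined.

Three questions remain open: whether two perturbed stationary policies suffice when there are only two actions, whether Theorem 3 has a quantitative version, and how (13) carries over to finite samples in the recursion (2).

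## References

[1] M. S. Stanković, M. Beko, and S. S. Stanković, "Distributed multi-agent gradient based Q-learning with linear function approximation," in *Proc. European Control Conf.*, 2024.

[2] C. J. Watkins and P. Dayan, "Q-learning," *Machine Learning*, vol. 8, pp. 279–292, 1992.

[3] H. R. Maei, C. Szepesvári, S. Bhatnagar, and R. S. Sutton, "Toward off-policy learning control with function approximation," in *Proc. Int. Conf. Machine Learning*, 2010.

[4] M. Hutter, S. Yang-Zhao, and S. J. Majeed, "Conditions on features for temporal difference-like methods to converge," *arXiv:1905.11702*, 2019.

[5] J. C. Perdomo, A. Krishnamurthy, P. Bartlett, and S. Kakade, "A complete characterization of linear estimators for offline policy evaluation," *arXiv:2203.04236*, 2022.

[6] J. Z. Kolter, "The fixed points of off-policy TD," in *Advances in Neural Information Processing Systems*, 2011.

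[7] R. Wang, D. P. Foster, and S. M. Kakade, "What are the statistical limits of offline RL with linear function approximation?" *arXiv:2010.11895*, 2020.

[8] P. Mehta and S. Meyn, "Optimistic training and convergence of Q-learning," extended version, *arXiv:2602.06146*, 2026.

[9] F. S. Melo, S. P. Meyn, and M. I. Ribeiro, "An analysis of reinforcement learning with function approximation," in *Proc. Int. Conf. Machine Learning*, 2008.

[10] R. Munos and C. Szepesvári, "Finite-time bounds for fitted value iteration," *J. Machine Learning Research*, vol. 9, 2008.

[11] L. van der Laan and N. Kallus, "Soft fitted Q-iteration without Bellman completeness: Occupancy reweighting and temperature annealing," *arXiv:2512.23927*.

[12] T. Xie and N. Jiang, "Batch value-function approximation with only realizability," in *Proc. Int. Conf. Machine Learning*, 2021.

[13] S. V. Macua, J. Chen, S. Zazo, and A. H. Sayed, "Distributed policy evaluation under multiple behavior strategies," *IEEE Trans. Autom. Control*, vol. 60, pp. 1260–1274, 2015.

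[14] L. P. Hansen, "Large sample properties of generalized method of moments estimators," *Econometrica*, vol. 50, 1982.

[15] E. D. Sontag, "For differential equations with r parameters, 2r+1 experiments are enough for identification," *J. Nonlinear Science*, vol. 12, 2002.

[16] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time," *J. ACM*, vol. 51, 2004.

[17] M. Rudelson and R. Vershynin, "The Littlewood–Offord problem and invertibility of random matrices," *Advances in Mathematics*, vol. 218, 2008.

[18] A. Deshpande, L. Rademacher, S. Vempala, and G. Wang, "Matrix approximation and projective clustering via volume sampling," *Theory of Computing*, vol. 2, 2006.

[19] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Math. J.*, vol. 84, 1996.

[20] K. Ball, "Cube slicing in $\mathbb R^n$," *Proc. Amer. Math. Soc.*, vol. 97, 1986.
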